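# The Exact Price of Directional Variance in Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Matrix-FreeGrad algorithm of Mhammedi and Koolen (2020) has a regret bound governed by the variance of the gradients along the comparator. In exchange it pays a log-determinant, a factor $\gamma>1$, and a lower-order term that grows with the dimension. We determine how far these costs can be reduced. For gradients of norm at most one with total squared norm at most $md$, and comparators of norm at most one with directional variance at most $v>0$, the minimax regret in dimension $d$ lies between $(\sqrt d-3)\sqrt\kappa$ and $\sqrt{d\kappa}$, where $\kappa=\inf_{\lambda>0}\sum_{j=0}^{m-1}\frac{v+\lambda}{j+\lambda}$. The exact complexity measure turns out to be a trace of the digamma function, in place of the log-determinant. A scale-free, parameter-free algorithm attains it with leading constant one and dimension-free lower-order terms. As an application, we find the best constants in two log-determinant bounds with such lower-order terms.

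## 1 Introduction

In each round $t$ of online linear optimization, a learner chooses $\widehat w_t\in\mathbb R^d$ and then observes a gradient $g_t\in\mathbb R^d$. Its regret against a comparator $w$ is
$$R_T(w)=\sum_{t=1}^T\langle g_t,\widehat w_t-w\rangle .$$
This quantity also bounds the regret for convex losses with sub-gradients $g_t$. We study guarantees expressed through the matrix $V_T=\sum_{t\le T}g_tg_t^\top$.

Mhammedi and Koolen (2020) give two such guarantees. FreeGrad has regret $\widetilde O(\|w\|\sqrt{\operatorname{tr}V_T})$. Matrix-FreeGrad depends instead on the *directional variance* $w^\top V_Tw$. When $\|g_t\|\le1$, its leading term is
$$\sqrt{\gamma\,w^\top Qw\,\ln_+(\gamma\,w^\top Qw\det Q)},\qquad Q=I+V_T,\tag{1}$$
where $\gamma>1$ is a parameter. The remainder is of order $\|w\|\ln\det Q$, with a coefficient that diverges as $\gamma\downarrow1$.

That paper leaves two matters unresolved. The first is the case $\gamma=1$: its Section 3.2 excludes this value, and its Appendix A reports that the natural matrix version of the FreeGrad potential fails in dimension two. The second is when directional variance helps at all, since $\ln\det Q$ may be large enough to erase the gain.

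**Contributions.** Our main result, Theorem 8, gives the minimax regret under a directional variance constraint within a factor $1-3/\sqrt d$, uniformly in the other parameters. It rests on the quantity
$$D_\beta(V)=\sum_{i=1}^d\bigl[\psi(\beta+\sigma_i)-\psi(\beta)\bigr],\tag{2}$$
where $\sigma_1,\dots,\sigma_d$ are the eigenvalues of $V$ and $\psi=\Gamma'/\Gamma$ is the digamma function. Theorem 9 shows that this is also the right quantity for each integer spectrum separately.

On the algorithmic side, we give a potential with $\gamma=1$ and a short proof that it can be controlled. For $\|g_t\|\le 1$ it yields
$$R_T(w)\le1+\sqrt{w^\top(V_T+\beta I)w\,\bigl(D_\beta(V_T)+2\ell\bigr)}+O(\|w\|\ell),$$
where $\ell$ is logarithmic and does not depend on $d$ (Theorems 5 and 6).

Corollary 10 applies these results to (1). If the remainder is required to be dimension-free, the smallest possible $\gamma$ is exactly $1/\ln2$. One can have $\gamma=1$ by changing the quadratic form to $w^\top(V_T+\beta I)w$, and this works precisely when $\beta\ge1.4616\ldots$, the positive zero of $\psi$.

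**Related Work.** Directional variance bounds were also obtained by Cutkosky and Orabona (2018), Cutkosky (2020), Chen et al. (2021) and Cutkosky and Mhammedi (2024). They involve a log-determinant, or the dimension or rank times logarithmic factors. The self-normalized empirical Bernstein inequality of Chugg and Ramdas (2025) has a range term linear in the log-determinant, as Matrix-FreeGrad does.

The closest lower bounds concern self-normalized martingales. Lattimore (2023) shows that the continuous-time log-determinant inequality cannot be improved in general. Kotłowski (2017) and Chen et al. (2026) show that unregularized versions fail for $d\ge2$. To our knowledge, no earlier work identifies the leading constant of the minimax regret under a directional variance constraint, or the role of (2).

We borrow several techniques. The maximization over a ball in our potential comes from Matrix-FreeGrad. The wealth argument follows McMahan and Orabona (2014) and Orabona and Pál (2016), and we combine learners by adding their outputs, as in Cutkosky (2019). Our adversary combines the orthogonal increments of Abernethy et al. (2008) with compensated Poisson increments, the usual hard case for Bernstein-type inequalities.

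**Outline.** Section 2 proves the matrix inequality behind (2). Section 3 presents the algorithms and Section 4 the lower bounds. Section 5 derives the optimal constants for bounds of the form (1).

## 2 Preliminaries

### 2.1 Setting and Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|w\|_M=\sqrt{w^\top Mw}$, and $G_t=\sum_{s\le t}g_s$. As in Mhammedi and Koolen (2020), the learner receives a hint $h_t\ge\|g_t\|$ before round $t$, where $0<h_1\le h_2\le\cdots$. It is *scale-free* if multiplying all gradients and hints by a positive constant does not change its outputs.

Learners are deterministic. Since losses are linear, our lower bounds extend to the expected regret of randomized learners, by replacing each output with its mean.

Given $\lambda>0$, we define
$$A_t=V_t+\lambda I,\qquad z_t=g_t^\top A_{t-1}^{-1}g_t,\qquad Z_t=\sum_{s\le t}z_s,\qquad q_t=G_t^\top A_t^{-1}G_t .$$
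Since $A_t\succeq A_{t-1}$, we have
$$q_t\le q_{t-1}+2\langle g_t,A_{t-1}^{-1}G_{t-1}\rangle+z_t.\tag{3}$$

The function $\psi$ is increasing and concave on $(0,\infty)$. It satisfies $\psi(x)-\ln x\to0$ as $x\to\infty$, and
$$\psi(y)-\psi(x)=\sum_{k\ge0}\Bigl(\frac1{x+k}-\frac1{y+k}\Bigr).\tag{4}$$
In particular, $\psi(\lambda+m)-\psi(\lambda)=\sum_{j=0}^{m-1}1/(j+\lambda)$ for $m\in\mathbb N$.

### 2.2 A Sharp Elliptical Potential Lemma

The standard way to control $Z_T$ is to compare it with a log-determinant (see, e.g., Hazan et al., 2007). The next lemma replaces this comparison by one that is tight whenever the gradients come from a fixed orthonormal basis.

**Lemma 1.** *If $A\succ0$ and $\|g\|\le1$, then*
$$g^\top A^{-1}g\le\operatorname{tr}\psi(A+gg^\top)-\operatorname{tr}\psi(A).$$
*Consequently, if $\|g_t\|\le h$ for all $t\le T$ and $\lambda=\beta h^2$, then $Z_T\le D_\beta(V_T/h^2)$.*

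**Proof.** Fix $k\ge0$, and let $B=A+kI$ have eigenvalues $x_i$ and orthonormal eigenvectors $e_i$. Let the random variable $Y$ equal $1/x_i$ with probability $\langle g,e_i\rangle^2$, and $0$ with the remaining probability.

Both $y^2/(1+y)$ and $1+y$ are increasing on $[0,\infty)$. Chebyshev's association inequality therefore gives $\mathbb EY^2\ge\mathbb E\frac{Y^2}{1+Y}\cdot(1+\mathbb EY)$. By the Sherman–Morrison formula,
$$\operatorname{tr}B^{-1}-\operatorname{tr}(B+gg^\top)^{-1}=\frac{\mathbb EY^2}{1+\mathbb EY}\ge\mathbb E\frac{Y^2}{1+Y}=g^\top\bigl[B^{-1}-(B+I)^{-1}\bigr]g .$$
Now sum over $k$. The left side is evaluated by (4), and the right side telescopes to $g^\top A^{-1}g$. For the second claim, take $A=A_{t-1}/h^2$ and $g=g_t/h$, and sum over $t$. ∎

The next lemma, proved in Appendix A, converts (2) back into a log-determinant. We write $\beta_\star=1.4616\ldots$ for the positive zero of $\psi$.

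**Lemma 2.** *For every $V\succeq0$, we have $D_{\beta_\star}(V)\le\ln\det(I+V)$.*

## 3 Scale-Free Algorithms with Leading Constant One

### 3.1 A Tempered Potential

Matrix-FreeGrad creates slack by multiplying $V_t$ by $\gamma$, which inflates the whole leading term. We instead divide the entire exponent by a temperature. This leaves the balance between the quadratic form and the complexity term intact.

Fix $\lambda>0$. For $\rho>0$, define
$$M_\rho(G,V,h)=\max_{\|u\|\le\rho/h}\Bigl\{\langle u,G\rangle-\frac12\|u\|^2_{V+\lambda I}-\frac{h^2}{2\rho}\|u\|^2\Bigr\},\tag{5}$$
$$\Psi_\rho(G,V,Z,h)=\exp\Bigl(\frac{M_\rho(G,V,h)-Z/2}{1+2\rho}\Bigr).$$
The potential $\Psi_\rho$ is non-increasing in $h$, and $\Psi_\rho(0,0,0,h)=1$. Let $u_{t,\rho}$ be the maximizer in (5) at $(G_{t-1},V_{t-1},h_t)$.

**Definition 3 (Tempered-FreeGrad).** Given $\lambda,\epsilon>0$, the algorithm outputs
$$\widehat w_t=-\epsilon\sum_{k\in\mathbb Z}p_k\,\Psi_{2^k}(G_{t-1},V_{t-1},Z_{t-1},h_t)\,\frac{u_{t,2^k}}{1+2^{k+1}},\qquad p_k=\frac1{3(1+|k|)^2}.$$

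The weights satisfy $\sum_kp_k\le1$. The analysis rests on the following one-step inequality.

**Lemma 4.** *For every $\rho>0$,*
$$\Psi_\rho(G_t,V_t,Z_t,h_t)\le\Psi_\rho(G_{t-1},V_{t-1},Z_{t-1},h_t)\Bigl(1+\frac{\langle u_{t,\rho},g_t\rangle}{1+2\rho}\Bigr).$$

**Proof.** Let $f$ be the objective in (5) at $(G_{t-1},V_{t-1},h_t)$. Take any $u=u_{t,\rho}+\Delta$ in the ball, and put $r=\langle u_{t,\rho},g_t\rangle$ and $y=\langle\Delta,g_t\rangle$. First-order optimality and $|y|\le h_t\|\Delta\|$ give
$$f(u)\le f(u_{t,\rho})-\frac12\|\Delta\|_{A_{t-1}}^2-\frac{y^2}{2\rho}.$$
The objective at $(G_t,V_t,h_t)$ equals $f(u)+(r+y)-\frac12(r+y)^2$. By Cauchy–Schwarz,
$$y-\frac12\|\Delta\|^2_{A_{t-1}}\le\frac{z_t}2\qquad\text{and}\qquad(r+y)^2+\frac{y^2}\rho\ge\frac{r^2}{1+\rho}.$$
Hence $M_\rho-Z/2$ increases by at most $r-\frac{r^2}{2(1+\rho)}$.

Put $x=r/(1+2\rho)$ and $b=\rho/(1+2\rho)$, so that $|x|\le b$. Then $\ln\Psi_\rho$ increases by at most $x-\frac{x^2}{2(1-b)}$. This is at most $\ln(1+x)$, because
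$$x-\ln(1+x)=\int_0^x\frac{s}{1+s}\,ds\le\frac{x^2}{2(1-b)}.\qquad∎$$

In particular, $\Psi_\rho\le(3/2)^t$ after $t$ rounds. So the series in Definition 3 converges, and $\|\widehat w_t\|\le\epsilon(3/2)^t/h_t$. Telescoping and duality give the following bound, proved in Appendix B.

**Theorem 5.** *Let $h=h_T$ and $\beta=\lambda/h^2$. Tempered-FreeGrad guarantees, for all $T\ge1$ and $w\in\mathbb R^d$,*
$$R_T(w)\le\epsilon+\|w\|_{A_T}\sqrt{Z_T+2\ell}+h\|w\|\bigl(4\ell+\tfrac12\bigr),$$
*where $Z_T\le D_\beta(V_T/h^2)$ and*
$$\ell=\ln\Bigl(1+\frac{\|w\|_{A_T}+4h\|w\|}\epsilon\Bigr)+2\ln\ln n+4,\qquad n=4+T+\beta+\frac1\beta+\frac{h\|w\|}\epsilon .$$

To compare with (1), take unit hints, $\epsilon=1$ and $\lambda=\beta_\star$. Then $Z_T\le\ln\det Q$ and $2\ell=\ln_+(w^\top Qw)+O(\ln\ln n)$. The factor $\gamma$ is gone, and the remainder no longer contains $\ln\det Q$. The costs are an iterated logarithm and the replacement of $I$ by $\beta_\star I$ in the quadratic form.

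All terms in Definition 3 can be computed from one eigendecomposition of $V_{t-1}$. The proof uses only indices $|k|\le1+2\log_2n$, so an a priori bound on $n$ allows truncation to $O(\ln n)$ terms.

### 3.2 Adapting to the Regularizer and the Range

The best $\lambda$ depends on $w$, $V_T$ and $h_T$. To adapt to it, we use one copy of Tempered-FreeGrad for each $(\tau,a,b)\in\mathbb N^3$. The copy starts in round $\tau$ with
$$\lambda=\frac ab\,h_\tau^2,\qquad\epsilon=\frac{h_\tau}{\tau(\tau+1)\,a(a+1)\,b(b+1)},$$
and we output the sum of the predictions of all started copies. As in the restart scheme of Mhammedi et al. (2019), late starts allow the analysis to discard rounds with very small hints. We make no efficiency claim for this mixture.

**Theorem 6.** *This algorithm is scale-free. With $h=h_T$, it guarantees, simultaneously for all $T\ge1$, $w\in\mathbb R^d$ and $\beta>0$,*
$$R_T(w)\le h+\|w\|_{V_T+\beta h^2I}\sqrt{D_\beta(V_T/h^2)+2\ell}+6h\|w\|\ell ,$$
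*where $\ell=C\ln(T+\|w\|+\beta+1/\beta)$ and $C$ is a universal constant.*

The proof is in Appendix B. The ratio $h_T/h_1$ does not appear in the bound.

## 4 Lower Bounds

Gradients with fair random signs are not enough to match $D_\lambda$. Indeed, with $r=\langle g_t,A_{t-1}^{-1}G_{t-1}\rangle$ one has
$$q_t-q_{t-1}=\frac{2r+z_t-r^2}{1+z_t},$$
so conditional symmetry forces $\mathbb Eq_T\le\mathbb E\ln\det(I+V_T/\lambda)$.

We therefore use many small gradients, balanced in expectation by rare gradients of norm one. The comparator gains from the small gradients, which contribute almost no variance. Whenever a large gradient occurs, the comparator turns so as to become orthogonal to it. The next lemma records the outcome. The construction is in Appendix C.

**Lemma 7.** *Let $d-1\ge n_0\ge\dots\ge n_{m-1}\ge1$ be integers, and let $b_0\ge\dots\ge b_{m-1}>0$ satisfy $\sum_jn_jb_j^2=1$. Put $S=\sum_jn_j$ and $\bar v=\sum_jjn_jb_j^2$, and let $\delta\in(0,1)$.*

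*There are a finitely supported martingale difference sequence $g_1,\dots,g_T$, with $\|g_t\|\le1$ and $T\le(2S/\delta)^4$, and a random unit vector $U$ such that:*

*(a) $\mathbb E\langle G_T,U\rangle\ge(1-\delta)\sum_jn_jb_j-4/3$.*

*(b) Surely, $\operatorname{tr}V_T\le S+\delta$, and the $i$-th largest eigenvalue of $V_T$ is at most $\#\{j:n_j+1\ge i\}+\delta$.*

*(c) $U^\top V_TU\le Y+\delta$, where $Y\ge0$ has mean $\bar v$ and variance at most $2\bar v^2/n_{m-1}$.*

Every learner has expected cumulative loss zero on this sequence. Hence
$$\mathbb ER_T(w)=-\mathbb E\langle G_T,w\rangle\tag{6}$$
for any comparator $w$, which may depend on the outcome.

For $d,m\in\mathbb N$ and $v>0$, define the minimax regret
$$\mathfrak M(d,m,v)=\inf_{\text{learner}}\ \sup\bigl\{R_T(w):\ T\ge1,\ \|g_t\|\le1,\ \operatorname{tr}V_T\le md,\ \|w\|\le1,\ w^\top V_Tw\le v\bigr\}.$$
The learner knows $d$, $m$ and $v$, and its predictions are unconstrained. As in the FreeGrad bound, the budget is on $\sum_t\|g_t\|^2$ rather than on the number of rounds.

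**Theorem 8.** *For all $d,m\in\mathbb N$ and $v>0$,*
$$(\sqrt d-3)\sqrt\kappa\ \le\ \mathfrak M(d,m,v)\ \le\ \sqrt{d\kappa},\qquad\text{where}\quad\kappa=\inf_{\lambda>0}\sum_{j=0}^{m-1}\frac{v+\lambda}{j+\lambda}.$$
*The lower bound uses a number of rounds polynomial in $d$, $m$ and $\max(1,1/v)$.*

**Proof.** *Upper bound.* Put $H_\lambda=\sum_{j=0}^{m-1}1/(j+\lambda)$. By Lemma 1 and concavity of $\psi$, every admissible sequence has $Z_T\le dH_\lambda$. Play $\widehat w_t=-\eta^{-1}A_{t-1}^{-1}G_{t-1}$. By (3), the cumulative loss is at most $(Z_T-q_T)/(2\eta)$. Moreover,
$$-\langle G_T,w\rangle\le\frac{q_T}{2\eta}+\frac\eta2(v+\lambda).$$
Adding the two bounds and optimizing $\eta$ gives regret at most $\sqrt{(v+\lambda)dH_\lambda}$. Now take the infimum over $\lambda$.

*Lower bound.* Since $\mathfrak M\ge0$, we may assume $d\ge10$. Note that $1\le\kappa\le m$. We first find $a_0\ge\dots\ge a_{m-1}>0$ with
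$$\sum_ja_j^2=1,\qquad\sum_jja_j^2\le v,\qquad\sum_ja_j\ge\sqrt\kappa .$$
If $v\ge(m-1)/2$, take $a_j=m^{-1/2}$. Otherwise take $a_j=c/(j+\lambda)$, with $c$ normalizing. The sum $\sum_jja_j^2$ tends to $0$ as $\lambda\to0$ and to $(m-1)/2$ as $\lambda\to\infty$, so it equals $v$ for some $\lambda$. For this $\lambda$ we have $v+\lambda=c^2H_\lambda$, and therefore $(\sum_ja_j)^2=(v+\lambda)H_\lambda\ge\kappa$.

Apply Lemma 7 with $n_j=d-1$, $b_j=a_j/\sqrt{d-1}$ and $\delta=\min(1,v)/(2\sqrt d)$. The sequence is admissible by (b). By (c), so is the comparator $-\theta U$, where
$$\theta=\min\bigl\{1,\sqrt{v/(Y+\delta)}\bigr\}.$$
We bound the loss caused by this shrinkage. Since $\bar v\le v$, we have $0\le1/\theta-1\le(|Y-\bar v|+\delta)/(2v)$, and so
$$\bigl(\mathbb E(1/\theta-1)^2\bigr)^{1/2}\le\frac1{\sqrt{2(d-1)}}+\frac\delta{2v}.$$
For every $\lambda>0$, Cauchy–Schwarz gives $\langle G_T,\theta U\rangle^2\le(v+\lambda)q_T$, and (3) gives $\mathbb Eq_T\le\mathbb EZ_T\le dH_\lambda$. Thus $\mathbb E\langle G_T,\theta U\rangle^2\le d\kappa$. By (6), (a) and Cauchy–Schwarz,
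$$\begin{aligned}\mathbb ER_T(-\theta U)&=\mathbb E\langle G_T,U\rangle-\mathbb E\bigl[(1/\theta-1)\langle G_T,\theta U\rangle\bigr]\\&\ge(1-\delta)\sqrt{(d-1)\kappa}-\frac43-\sqrt{d\kappa}\Bigl(\frac1{\sqrt{2(d-1)}}+\frac\delta{2v}\Bigr)\\&\ge\sqrt\kappa\Bigl(\sqrt d-\frac16-\frac12-\frac43-\frac34-\frac14\Bigr)=(\sqrt d-3)\sqrt\kappa .\qquad∎\end{aligned}$$

The formula for $\kappa$ has three regimes worth noting.

- **Large variance.** We have $\kappa=m$ if and only if $v\ge(m-1)/2$. One direction is Jensen's inequality, and the other follows by expanding the sum at $\lambda=\infty$. So in high dimension, directional information improves on the rate $\sqrt{md}$ of tuned gradient descent exactly when $v<(m-1)/2$.
- **Intermediate variance.** Comparison with an integral gives $\kappa\ge v\ln(1+m/v)$. If $v\ge1$ and $m/v\to\infty$, the choice $\lambda=v/\sqrt{\ln(m/v)}$ shows that $\kappa\sim v\ln(m/v)$.
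- **Vanishing variance.** For fixed $m$, we have $\kappa\to1$ as $v\downarrow0$. A regret of about $\sqrt d$ persists however small the positive variance budget is.

The same construction shows that $D_\lambda$ cannot be improved for any integer spectrum, apart from the contribution of the largest eigenvalue and a dimension-free term.

**Theorem 9.** *Let $\sigma_1\ge\dots\ge\sigma_d\ge0$ be integers with $\sigma_2\ge1$, and let $\lambda>0$, $\delta\in(0,1)$ and $F\ge0$. Consider sequences with $\|g_t\|\le1$ and $T\le(2\sum_i\sigma_i/\delta)^4$, for which the $i$-th largest eigenvalue of $V_T$ is at most $\sigma_i+\delta$ for each $i$. If a learner guarantees $R_T(w)\le F\|w\|_{V_T+\lambda I}$ on all such sequences and for all unit vectors $w$, then*
$$F\ge\frac{1-\delta}{\sqrt{1+\delta/\lambda}}\sqrt{D'}-\frac4{3\sqrt\lambda},\qquad\text{where}\quad D'=\sum_{i=2}^d\bigl[\psi(\lambda+\sigma_i)-\psi(\lambda)\bigr].$$

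**Proof.** Apply Lemma 7 with $m=\sigma_2$, $n_j=\#\{i\ge2:\sigma_i>j\}$ and $b_j=c/(j+\lambda)$, with $c$ normalizing. By (b), the eigenvalue constraints hold. Since $\sum_jn_j/(j+\lambda)=D'$, we have $\sum_jn_jb_j=cD'$ and $\bar v+\lambda=c^2D'$. By (6), (a), (c) and Jensen's inequality,
$$(1-\delta)cD'-\frac43\le\mathbb ER_T(-U)\le F\sqrt{c^2D'+\delta}.$$
The claim follows because $c^2D'\ge\lambda$. ∎

## 5 Application to Log-Determinant Bounds

We return to (1), with $\|g_t\|\le1$ and $Q=I+V_T$. Call a pair $(\gamma,\beta)$ of positive numbers *attainable* if there is a constant $C$ such that, in every dimension, some learner guarantees for all $T$ and $w$ that
$$R_T(w)\le\sqrt{\gamma\,w^\top(V_T+\beta I)w\,\ln\det Q}+C(1+\|w\|_Q)\ln^C(2+d+T+\|w\|).$$
Thus the remainder may depend on the dimension only through logarithms.

**Corollary 10.**

*(i) The pair $(\gamma,1)$ is attainable if and only if $\gamma\ge1/\ln2$.*

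*(ii) The pair $(1,\beta)$ is attainable if and only if $\beta\ge\beta_\star$.*

*(iii) Let $\gamma<1$ and let $d$ be large enough. No learner has regret at most (1) plus $C\ln^C(2T)$ for all $T$ and all unit vectors $w$, even if $C$ may depend on $d$.*

**Proof.** For sufficiency, use Theorem 5 with $\epsilon=1$ and unit hints. If $\lambda=1$, then $z_t\le1$, so $z_t\le\ln(1+z_t)/\ln2$. The matrix determinant lemma then gives $Z_T\le\ln\det Q/\ln2$. If $\lambda=\beta_\star$, then $Z_T\le\ln\det Q$ by Lemmas 1 and 2.

For necessity, let $(\gamma,\beta)$ be attainable and fix $m\in\mathbb N$. Apply Theorem 9 with $\lambda=\beta$, $\delta=1/d$ and all $\sigma_i=m$. The horizon is polynomial in $d$, so the hypothesis holds with
$$F=\sqrt{\gamma d\ln(1+m+1/d)}+\operatorname{polylog}(d).$$
Dividing by $\sqrt d$ and letting $d\to\infty$ gives
$$\gamma\ln(1+m)\ge\psi(\beta+m)-\psi(\beta).$$
For $\beta=1$, the case $m=1$ gives $\gamma\ln2\ge1$. For $\gamma=1$, the limit $m\to\infty$ gives $\psi(\beta)\ge0$.

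For (iii), apply Theorem 8 with $v=e^{\sqrt{\ln m}}$, and let $m\to\infty$ with $d$ fixed. The assumed guarantee is at most $(1+o(1))\sqrt{\gamma dv\ln m}$. The lower bound is $(1-o(1))(\sqrt d-3)\sqrt{v\ln m}$. These are incompatible once $1-3/\sqrt d>\sqrt\gamma$. ∎

Part (i) shows that for $\gamma<1/\ln 2$, the remainder of Matrix-FreeGrad has to depend on the dimension more than polylogarithmically. No other algorithm or analysis can avoid this.

**Linear models.** In Section 5 of Mhammedi and Koolen (2020), the learner sees a feature vector $x_t$ before predicting, and $g_t=\xi_tx_t$ with $|\xi_t|\le1$. Our construction has this form, with $\|x_t\|=1$ and with $\xi_t$ of mean zero given $x_t$ and the past. So (6) remains valid, and all our lower bounds hold for the linearized regret in that setting.

## Appendix A. Proof of Lemma 2

We use the known inequality $\psi'e^\psi\le1$ (see Elezović et al., 2000), and include a proof for completeness. Let $f=(\psi')^2+\psi''$. The recurrence $\psi(x+1)=\psi(x)+1/x$ gives
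$$f(x)-f(x+1)=\frac2{x^2}\Bigl(\psi'(x)-\frac1x-\frac1{2x^2}\Bigr).$$
The right side is non-negative, because $\psi'(x)=\sum_{k\ge0}(x+k)^{-2}$ and the trapezoidal rule overestimates $\int_x^\infty s^{-2}\,ds$. Since $f(x)\to0$ as $x\to\infty$, we get $f\ge0$.

Hence $(e^\psi)''=fe^\psi\ge0$. So $(e^\psi)'=\psi'e^\psi$ is non-decreasing, and its limit at infinity is $1$. It follows that $e^{\psi(\beta_\star+\sigma)}\le e^{\psi(\beta_\star)}+\sigma=1+\sigma$ for all $\sigma\ge0$. Take logarithms and sum over the eigenvalues of $V$. ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Theorem 5

By Lemma 4 and monotonicity in $h$, telescoping gives, for every $k\in\mathbb Z$,
$$\sum_{t=1}^T\langle g_t,\widehat w_t\rangle\le\epsilon-\epsilon p_k\Psi_{2^k}(G_T,V_T,Z_T,h).\tag{7}$$
This settles the case $w=0$. For $w\ne0$, put $\eta=\sqrt{Z_T+2\ell}/\|w\|_{A_T}$, and choose $\rho=2^k$ with
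$$\eta h\|w\|\le\rho<2\eta h\|w\| .$$
Let $B=(1+2\rho)/\eta$. Then
$$B\le\frac1\eta+4h\|w\|\le\|w\|_{A_T}+4h\|w\|.\tag{8}$$

Let $X=\ln\Psi_\rho(G_T,V_T,Z_T,h)$. The point $u=-\eta w$ is feasible in (5), so
$$BX\ge-\langle w,G_T\rangle-\frac\eta2\|w\|_{A_T}^2-\frac{h\|w\|}2-\frac{Z_T}{2\eta}.$$
We insert Fenchel's inequality $ae^X\ge BX-B\ln\frac B{ea}$ into (7), with $a=\epsilon p_k$, and obtain
$$R_T(w)\le\epsilon+\frac\eta2\|w\|_{A_T}^2+\frac{Z_T}{2\eta}+\frac{h\|w\|}2+B\ln\frac B{e\epsilon p_k}.\tag{9}$$

It remains to show that the logarithm is at most $\ell$. We have $Z_T\le T/\beta\le n^2$ and
$$\sqrt\beta\le\frac{\|w\|_{A_T}}{h\|w\|}\le\sqrt{T+\beta}.$$
Since $n\ge4$, this gives
$$4\le\ell\le\ln\bigl(1+n(\sqrt n+4)\bigr)+2\ln\ln n+4\le n^2 .$$
Therefore $n^{-1/2}\le\eta h\|w\|\le\sqrt{3n^3}\le n^2$, and so $1+|k|\le2+2\log_2n\le3\log_2n$. It follows that $1/(ep_k)\le21\ln^2n\le e^4\ln^2n$. Together with (8), this bounds the logarithm in (9) by $\ell$.

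By (8), the last term of (9) is then at most $\ell/\eta+4h\|w\|\ell$. Substituting $\eta$ gives the stated bound. The bound on $Z_T$ is Lemma 1. ∎

### B.2 Proof of Theorem 6

The values $\epsilon$ of the copies started by round $T$ sum to at most $h$. So the sum of their outputs converges, by the bound following Lemma 4. If gradients and hints are multiplied by $c>0$, then in each copy $\epsilon$ is multiplied by $c$, $\lambda$ by $c^2$ and $u_{t,\rho}$ by $1/c$, while $\Psi_\rho$ is unchanged. Hence the algorithm is scale-free.

Fix $T$, $w$ and $\beta$, and put $N=\lceil4+T+\|w\|+\beta+1/\beta\rceil$. Let $\tau$ be the first round with $h_\tau\ge h/T$. Select the copy $(\tau,a,b)$ with $b=N^2$ and $a=\lceil b\beta h^2/h_\tau^2\rceil\le N^5$. Its parameters satisfy
$$\beta h^2\le\lambda\le\beta h^2+h^2/N^2,\qquad\epsilon\ge h/N^{O(1)} .$$
So its logarithmic term in Theorem 5 is at most $\ell$, for a suitable universal $C$. We also choose $C$ so that $\ell\ge4$.

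The outer-product matrix of this copy is at most $V_T$ in the positive semidefinite order, and its statistic $Z$ is non-increasing in $\lambda$. By Lemma 1, $Z\le D_\beta(V_T/h^2)$. Also $Z\le T/\beta\le N^2$. By Theorem 5, its regret on rounds $\tau,\dots,T$ is at most its own $\epsilon$ plus
$$\|w\|_{V_T+\beta h^2I}\sqrt{D_\beta(V_T/h^2)+2\ell}+\frac{h\|w\|}N\sqrt{N^2+2\ell}+h\|w\|\bigl(4\ell+\tfrac12\bigr).$$
The middle term is at most $h\|w\|(1+\ell)$.

By (7), every other copy has cumulative loss at most its own $\epsilon$. Before round $\tau$, the comparator gains at most $T\cdot(h/T)\|w\|=h\|w\|$. Adding these contributions and using $5\ell+\frac52\le6\ell$ completes the proof. ∎

## Appendix C. Proof of Lemma 7

**Construction.** Put $M=\lceil S/\delta\rceil$, $N=M^2$ and $K=M^3$. We maintain an orthonormal basis $(u,e_1,\dots,e_{d-1})$ and a vector $U=\|U\|u$. Initially the basis is arbitrary and $U=0$.

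There are $m$ *passes*, indexed by $j=0,\dots,m-1$. Pass $j$ consists of *steps* $i=1,\dots,n_j$. At the start of step $i$ of pass $j$, define $\alpha\in(0,\pi/2]$ by
$$\cos\alpha=\frac{\|U\|}{\sqrt{\|U\|^2+b_j^2}},\qquad\sin\alpha=\frac{b_j}{\sqrt{\|U\|^2+b_j^2}}.$$
In each round $t$ of the step, draw a fresh fair sign $s_t$ and set
$$x_t=s_t\cos\alpha\;e_i-\sin\alpha\;u,\qquad g_t=\xi_tx_t .$$
The scalar $\xi_t$ is drawn independently of $s_t$, as follows.

- In each of the first $K$ rounds of the step, $\xi_t=1$ with probability $1/(N+1)$, and $\xi_t=-1/N$ otherwise.
- If the step reaches round $K+1$, then $\xi_t$ is a fair sign.

Call the round a *jump* if $|\xi_t|=1$, and *small* otherwise. The step ends at its first jump. At that point we update, simultaneously,
$$U\leftarrow U+s_tb_je_i,\qquad u\leftarrow\cos\alpha\;u+s_t\sin\alpha\;e_i,\qquad e_i\leftarrow x_t .$$
The basis remains orthonormal, the relation $U=\|U\|u$ is preserved, and $\|U\|^2$ increases by $b_j^2$. So the angles are deterministic, and the final $U$ is a unit vector.

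After the last step, we pad with rounds having $\xi_t=0$ up to length $T=S(K+1)\le(2S/\delta)^4$. In every round, $\xi_t$ has mean zero given $x_t$ and the past. Hence $(g_t)$ is a martingale difference sequence.

**Proof of (a).** Let $U_t$ be the value of $U$ after round $t$. Given the past, $s_t$ is fair and independent of $\xi_t$, so $(U_t)$ is a martingale. Therefore $\mathbb E\langle g_t,U_T\rangle=\mathbb E\langle g_t,U_t\rangle$.

In a jump round, $\langle g_t,U_t\rangle=0$. In a small round of pass $j$,
$$\langle g_t,U_t\rangle=\frac{\|U_t\|\sin\alpha}N=\frac{b_j\cos\alpha}N .$$
The expected number of small rounds in a step is
$$\sum_{k=1}^K\Bigl(\frac N{N+1}\Bigr)^k=N\bigl(1-(1+1/N)^{-K}\bigr)\ge N(1-2^{-M})\ge N(1-\delta).$$

Number the steps $\nu=1,\dots,S$ in order of occurrence, and let $b_{(\nu)}$ and $\alpha_\nu$ be their parameters. The $b_{(\nu)}$ are non-increasing, so $1-\cos\alpha_\nu\le\sin^2\alpha_\nu\le1/\nu$. Consequently,
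$$\mathbb E\langle G_T,U_T\rangle\ge(1-\delta)\sum_\nu b_{(\nu)}\cos\alpha_\nu\ge(1-\delta)\sum_jn_jb_j-\sum_\nu\frac{b_{(\nu)}}\nu .$$
Since $\sum_\nu b_{(\nu)}^2=1$, Cauchy–Schwarz bounds the last sum by $\pi/\sqrt6<4/3$.

**Proof of (b).** Write $V_T=V'+V''$, where $V'$ collects the jumps and $V''$ the small rounds. Then $\operatorname{tr}V'=S$ and $\operatorname{tr}V''\le SK/N^2=S/M\le\delta$.

The subspace $E_j=\operatorname{span}(u,e_1,\dots,e_{n_j})$ does not change during pass $j$. Since $n_{j+1}\le n_j$, we have $E_{j+1}\subseteq E_j$. Up to signs, the jumps of pass $j$ are the basis vectors $e_1,\dots,e_{n_j}$ as they stand at the end of that pass. So they are orthonormal and lie in $E_j$.

Hence $V'\preceq\sum_jP_j$, where $P_j$ is the orthogonal projection onto $E_j$. The subspaces are nested and $\dim E_j=n_j+1$, so the $i$-th largest eigenvalue of this sum is $\#\{j:n_j+1\ge i\}$. Adding $V''$ raises each eigenvalue by at most $\delta$.

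**Proof of (c).** Let $X_j$ be the increment of $U$ over pass $j$. In terms of the basis at the start of the pass,
$$X_j=b_j\sum_{i\le n_j}s^{(i)}e_i,$$
where $s^{(i)}$ is the sign drawn at the jump of step $i$. The jump times depend only on the scalars $\xi_t$, so these signs are independent and fair given the earlier passes. Thus $\|X_j\|^2=n_jb_j^2$, and $X_j$ has conditional mean zero and conditional covariance at most $b_j^2I$.

The jumps of pass $j$ are orthonormal and orthogonal to $X_0+\dots+X_j$. By Bessel's inequality,
$$U_T^\top V'U_T\le Y:=\sum_{j=0}^{m-1}\Bigl\|\sum_{l>j}X_l\Bigr\|^2=\bar v+2\sum_l\Bigl\langle X_l,\sum_{k<l}kX_k\Bigr\rangle .$$
The terms of the last sum are martingale differences. Hence $\mathbb EY=\bar v$, and
$$\operatorname{Var}Y\le4\sum_lb_l^2\sum_{k<l}k^2n_kb_k^2\le\frac4{n_{m-1}}\sum_{k<l}(k\,n_kb_k^2)(l\,n_lb_l^2)\le\frac{2\bar v^2}{n_{m-1}}.$$
Finally, $U_T^\top V''U_T\le\operatorname{tr}V''\le\delta$. ∎
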